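# Multilevel Sequential Gradient Descent for Change-Point Analysis: Optimal Approximation of All Segment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming for change-point detection uses the minimized loss of every segment of a sequence of length $T$. Zhang and Dawn (2022) approximate these costs by sequential gradient descent and state an error bound of order $\log(n)/n$ for a segment of length $n$ with one change-point. We show that this bound can fail when the segment contains the change, and we prove a stronger one for a new multilevel method. With $O(T\log^4T)$ gradient evaluations in total, the method attains the rate $1/n$ on all strongly convex segments at once, for any number of changes and any ordering of the data. With $O(T^{3/2})$ evaluations, it also returns their unnormalized costs with bounded expected error. The second count is optimal up to a constant and the first up to logarithms. Under the single change-point model of Zhang and Dawn, the optimal exponent for costs with logarithmic error drops from $3/2$ to $5/4$.

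## 1 Introduction

Many offline change-point procedures choose a partition of the data by minimizing a sum of segment costs plus a penalty; see Truong et al. (2020) for a review. The minimization can be carried out by dynamic programming (Auger and Lawrence, 1989; Jackson et al., 2005). Pruning helps when changes are frequent (Killick et al., 2012), but in the worst case order $T^2$ costs are needed. In models such as logistic regression, each cost is itself the value of an optimization problem.

Zhang and Dawn (2022) proposed sequential gradient descent (SeGD), which takes one gradient step whenever a segment grows. It underlies the package fastcpd (Li and Zhang, 2024). Their Theorem 4.1 asserts an excess average loss of order $\log(n)/n$ when there is one change-point and the data on each side are randomly ordered. Its proof builds on the theory of sampling without replacement (Shamir, 2016; see also Nagaraj et al., 2019, and Sherman et al., 2021), which concerns a single shuffled collection.

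Two later works allow heterogeneous data. Qian et al. (2025) fit models on $O(T)$ fixed intervals and reuse each fit on slightly larger segments. Their Proposition 5 bounds the error uniformly, but the bound contains a bias term for segments with changes. Mavrothalassitis et al. (2024) minimize the $T$ prefixes of an arbitrary sequence to accuracy $\epsilon$ with $\tilde O(T\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients. At $\epsilon=1/T$, this is $\tilde O(T^{4/3})$ for a single left endpoint.

We ask how many loss evaluations are needed for all segments together. Our contributions are as follows.

1. We give a counterexample to Theorem 4.1 of Zhang and Dawn (2022). We then obtain the rate $1/n$ under weaker assumptions, simultaneously over segments, with $O(T\log^4T)$ gradients. With the $O(T^2)$ gradients that unpruned SeGD uses, the rate becomes $\log^4(T)/(nT)$.

2. We approximate the cost values to additive error $O(\delta)$ with $O(T^{3/2}/\delta)$ evaluations, over a wide range of $\delta$. For losses with $p$ bounded derivatives, $O(T^{1+1/p})$ evaluations give bounded error. The constants do not depend on the dimension.

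3. We prove matching lower bounds and show that randomization is necessary to attain them. Uniform error $O(\log T)$ in the costs takes order $T(T/\log T)^{1/4}$ evaluations with one change-point, and order $T(T/\log T)^{1/2}$ with two or more.

| Method | Data in the segment | Excess average loss | Evaluations: estimates | Evaluations: costs |
|---|---|---|---|---|
| SeGD | shuffled, no change | $\log(n)/n$ | $T^2$ | $T^3$ |
| Mavrothalassitis et al., run from every left endpoint | arbitrary | $1/T$ | $\tilde O(T^{7/3})$ | not treated |
| This paper | arbitrary | $1/n$ | $T\log^4T$ | $T^{3/2}$ |
| Lower bound | two changes | $1/n$ | $T$ | $T^{3/2}$ |

*Table 1: Orders of accuracy and of total work over all segments, without pruning.*

Several ingredients come from elsewhere. Sharing a fit made on an inner interval is the idea of Qian et al. (2025). The recursive gradient estimate is that of Nguyen et al. (2017). Taylor polynomials serve as control variates for log-likelihoods in Bardenet et al. (2017). Multilevel sampling over a parameter, and the associated lower bounds from bump functions, follow Heinrich and Sindambiwe (1999). What connects these tools here is that the fitted parameters form a stable family indexed by only two numbers, the endpoints, whatever the dimension of the model. This family can be found and refined along a tree.

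Section 2 reviews the problem and gives the counterexample. Section 3 describes the method, Section 4 states the results, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Dynamic Programming and Sequential Gradient Descent

### 2.1 Segment costs

Let $T\ge3$. Observation $i$ has loss $l_i=f_i+r$ on a parameter space $\Theta\subset\mathbb R^d$, where $r$ is a known function. A segment is a set $I=(s,t]=\{s+1,\dots,t\}$ with integers $0\le s<t\le T$. For a nonempty index set $J$, put $f_J=|J|^{-1}\sum_{i\in J}f_i$ and $F_J=f_J+r$. The cost and the excess average loss of a segment are
$$C(I)=|I|\min_\Theta F_I,\qquad \Delta_I(\theta)=F_I(\theta)-\min_\Theta F_I .$$
For a penalty $\beta$, the best partition is found from
$$V(0)=0,\qquad V(t)=\min_{0\le s<t}\{V(s)+C((s,t])+\beta\}.\tag{1}$$
The usual penalties have order $\log T$. An excess average loss of order $\log(n)/n$ is therefore comparable to the penalty on long segments, while one of order $1/n$ is negligible.

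### 2.2 SeGD across a change-point

On the segment $(0,n]$, the scheme analyzed by Zhang and Dawn (2022) is
$$\hat\theta_t=\mathcal P_\Theta\Big(\hat\theta_{t-1}-\frac{2}{\mu(t-1)}\nabla l_t(\hat\theta_{t-1})\Big),\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\hat\theta_t,$$
where $\mathcal P_\Theta$ is the projection and $\mu$ is the strong convexity constant. The cost is then computed as $\sum_{i\le n}l_i(\bar\theta_n)$, which takes $n$ further evaluations. Their Theorem 4.1 states that $E\Delta_{(0,n]}(\bar\theta_n)\le c\log(n)/n$.

**Proposition 2.1.** *There are losses satisfying Assumptions A1–A6 of Zhang and Dawn (2022), with constants independent of $n$, for which $\Delta_{(0,n]}(\bar\theta_n)\to1/32$.*

*Proof.* Take $\Theta=[0,1]$, $n=T=2\xi$ with $\xi\ge3$, and $l_i(\theta)=(\theta-y_i)^2/2$. Let $y_i=0$ for $i\le\xi$ and $y_i=1$ otherwise. The assumptions hold with $\mu=1$, covariates equal to one, and $r(\theta)=\theta^2/2$. Shuffling within either half has no effect.

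Starting from $\hat\theta_1=0$, we have $\hat\theta_t=0$ for $t\le\xi$. For $t>\xi$,
$$1-\hat\theta_t=\prod_{j=\xi+1}^t\frac{j-3}{j-1}=\frac{(\xi-2)(\xi-1)}{(t-2)(t-1)}.$$
Summing gives $\bar\theta_n=(\xi+1)/(4\xi-2)\to1/4$. Since $\Delta_{(0,n]}(\theta)=(\theta-1/2)^2/2$, the claim follows. ∎

The gap in their proof is that a bound for two parts of one random permutation is applied to gradient averages from opposite sides of the change. Segments without a change are not affected.

## 3 Methodology

Fix an accuracy $\delta\ge T^{-2}$ and write $h_k=2^{-k}$. The constants $G$, $L$, $\mu$ and $p$ are those of Section 4.

### 3.1 A tree of segments

For $w=2^j$ with $j\in\mathbb Z$, round $I=(s,t]$ inwards to
$$I^{[w]}=\big(w\lceil s/w\rceil,\;w\lfloor t/w\rfloor\big].$$
Thus $I^{[w]}=I$ for $w\le1$. The *scale* $g\ge1$ of $I$ is the largest $w$ for which $I^{[w]}$ is nonempty. Its *core* at level $k\ge0$ is $J_k=I^{[gh_k]}$. Rounding moves each endpoint by less than $w$, so
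$$g\le|I|<4g,\qquad J_0\subset J_1\subset\dots\subset I,\qquad |I\setminus J_k|\le2gh_k,\qquad |J_k\setminus J_{k-1}|\le2gh_k.\tag{2}$$
Also $|J_0|\in\{g,2g\}$, because three consecutive grid intervals of length $g$ contain one of length $2g$.

A *node* at level $k$ is the set of segments with a given scale and a given $J_k$. Since $I^{[2w]}=(I^{[w]})^{[2w]}$, the nodes are nested and each has at most four children. Each node is a rectangle of pairs $(s,t)$ with at most $\max(1,gh_k)$ integers on a side. Nodes at level zero are *roots*, and there are at most $2T/g$ roots of scale $g$.

### 3.2 Parameter estimates

Let $\kappa=L/\mu$, $K=\lceil34\kappa\rceil$ and $R=160G/\mu$. For a root of scale $g$, set
$$N=\min\{k\ge0:gh_k^2\le\delta\},\qquad m=\big\lceil12(320\kappa)^2(K+1)(N+1)\log T\big\rceil,\qquad m_k=4^{N-k}m .$$
Define the proximal step by
$$\operatorname{Prox}(\theta,v)\in\mathop{\rm argmin}_{u\in\Theta}\{v^\top u+r(u)+L\|u-\theta\|^2\}.$$
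When $r=0$, this is a projected gradient step.

**Algorithm 1 (Multilevel sequential updating).** For each root, visit its nodes at levels $k=0,\dots,N$, parents first. Every index is drawn afresh and uniformly from the stated set.

1. If $k=0$, take any $\theta\in\Theta$ and let $v$ be the average of $\nabla f_i(\theta)$ over $m_0$ draws $i\in J_0$.

2. If $k\ge1$, copy $(\theta,v)$ from the parent. If $J_k\ne J_{k-1}$, add to $v$ the average of
$$\frac{|J_k\setminus J_{k-1}|}{|J_k|}\{\nabla f_{i'}(\theta)-\nabla f_i(\theta)\}$$
over $m_k$ draws of $i'\in J_k\setminus J_{k-1}$ and $i\in J_{k-1}$.

3. Repeat the following $K$ times.
   - Let $\theta^+=\operatorname{Prox}(\theta,v)$. If $\|\theta^+-\theta\|>Rh_k$, reset $\theta^+=\theta$.
   - Add to $v$ the average of $\nabla f_i(\theta^+)-\nabla f_i(\theta)$ over $m_k$ draws $i\in J_k$.
   - Set $\theta=\theta^+$.

4. Store $(\theta,v)$ at the node.

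Let $\theta_k(I)$ be the point stored at the level-$k$ node containing $I$. The output is $\hat\theta_I=\theta_N(I)$.

From one level to the next, the number of nodes grows by a factor of at most four and the sample size falls by a factor of four. Every level thus has the same bound on its work.

### 3.3 Cost values

We call $\theta_0(I),\dots,\theta_N(I)$ the *anchors* of $I$. Let $P_i(\cdot\,;\eta)$ be the Taylor polynomial of $f_i$ of degree $p-1$ at $\eta$. All segments of a root with core $(s_0,t_0]$ lie in $H=(s_0-g,t_0+g]$, whose length is $3g$ or $4g$. Indices of $H$ outside $\{1,\dots,T\}$ contribute zero to the sums below.

Let $k_0$ be the smaller of $N$ and $\min\{k\ge0:\sqrt g\,h_k^p\le\delta\}$. For $k>k_0$, let $b_k=\min(g,8^{k-k_0})$, which divides $|H|$.

**Algorithm 2 (Multilevel cost evaluation).** For each root, proceed as follows.

1. At each node of level $k_0$, with anchor $\eta$, store the running sums
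$$Q_t=\sum_{i\in H,\ i\le t}P_i(\cdot\,;\eta).$$

2. At each node of level $k_0<k\le N$, with anchor $\eta$ and parent anchor $\eta^-$, cut $H$ into blocks of length $b_k$. Draw one uniform index from each block, independently, and store
$$Q_t=b_k\sum_{i\text{ drawn},\ i\le t}\{P_i(\cdot\,;\eta)-P_i(\cdot\,;\eta^-)\}.$$
This requires one polynomial per block.

3. When $I=(s,t]$ is requested, let $Q^{(k)}$ denote the sums at its level-$k$ node and return
$$\widehat C(I)=|I|\,r(\hat\theta_I)+\sum_{k=k_0}^N\big\{Q^{(k)}_t(\hat\theta_I)-Q^{(k)}_s(\hat\theta_I)\big\}.\tag{3}$$

**Remark 3.1.** Formula (3) uses $O(\log T)$ stored polynomials and no new evaluation of any $f_i$. For $p=2$ the polynomials are affine, so each takes $O(d)$ arithmetic operations.

**Remark 3.2.** The outputs for $(s,t]$ involve no observation after time $t$, so both algorithms can run as the data arrive. They do revisit past observations, as does the cost evaluation in SeGD.

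## 4 Convergence Analysis

**Definition 4.1 (Regular segment).** Fix $\mu>0$. A segment $I$ is *regular* if $F_I-\mu\|\cdot\|^2/2$ is convex on $\Theta$. Its minimizer is then denoted by $\theta_I^*$.

**Definition 4.2 (Evaluation).** One *evaluation* returns one function $f_i$ and its derivatives up to order $p-1$ at one point.

We make the following assumptions.

- **B1.** $\Theta$ is compact and convex, and $r$ is $G$-Lipschitz on $\Theta$. Each gradient $\nabla f_i$ is $L$-Lipschitz with norm at most $G$ on $\Theta$. Without loss of generality, $L\ge\mu$.
- **B2.** For an integer $p\ge2$, we have $|f_i(\theta)-P_i(\theta;\eta)|\le\Lambda\|\theta-\eta\|^p$ for all $i$ and all $\theta,\eta\in\Theta$.

Assumption B1 implies B2 with $p=2$. Throughout, $c$ denotes positive constants depending only on $G,L,\mu,\Lambda$ and $p$. In the first two theorems the data are fixed and arbitrary, and probabilities refer to the draws of the algorithms.

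**Theorem 4.1.** *Under B1, Algorithm 1 uses at most $cT(1+\delta^{-1})\log^4T$ gradient evaluations. With probability at least $1-T^{-3}$,*
$$F_I(\hat\theta_I)-F_I(\theta_I^*)\le\frac{3200\,G^2}{\mu}\cdot\frac{\delta}{|I|}\qquad\text{for all regular segments }I .$$
*Moreover, $E\Delta_I(\hat\theta_I)\le c\delta/|I|$ for each regular $I$.*

**Theorem 4.2.** *Under B1–B2, Algorithms 1 and 2 together use at most*
$$c\big\{T^{1+1/p}\delta^{-2/p}+T(1+\delta^{-1})\log^4T\big\}$$
*evaluations, and $E|\widehat C(I)-C(I)|\le c\delta$ for each regular $I$. With $\varepsilon=c\delta\sqrt{\log T}$ and probability at least $1-2T^{-3}$,*
$$\widehat C(I)\ge C(I)-\varepsilon\ \text{ for all }I,\qquad \widehat C(I)\le C(I)+\varepsilon\ \text{ for all regular }I.\tag{4}$$

**Remark 4.1.** Zhang and Dawn (2022) take $f_i(\theta)=f(x_i^\top\theta,y_i)$ with $f$ Lipschitz and smooth, and assume that $x_i$ and $\nabla l_i$ are bounded. These conditions imply B1 when $\Theta$ is convex, which their projection argument also requires. Their strong convexity assumption says that the segment under study is regular. The choice $\delta=1$ therefore replaces their $\log(n)/n$ by $1/n$, with no assumption on the ordering, the number of changes, or the regularity of other segments. The choice $\delta=\log^4(T)/T$ gives the rate $\log^4(T)/(nT)$ with $O(T^2)$ gradients.

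For the next result we adopt their data model.

- **A1.** For an unknown $1\le\xi<T$, the first $\xi$ losses and the last $T-\xi$ losses are two fixed collections, placed in independent uniformly random orders.

**Theorem 4.3.** *Assume B1 and A1. Suppose that, with probability at least $1-\alpha$, all segments of length at least $\sqrt T$ are regular. With $p=2$ and a different choice of anchors, the method uses at most $cT(T/\log T)^{1/4}$ evaluations. With probability at least $1-\alpha-3T^{-3}$, it satisfies $|\widehat C(I)-C(I)|\le c\log T$ for all regular $I$.*

The lower bounds below cover every adaptive, possibly randomized, algorithm that learns about the losses only through evaluations. They hold even if an evaluation returns all derivatives. Probabilities now include the randomness of the losses.

**Theorem 4.4.** *Let $p\ge2$, $\gamma\in\{1,2\}$ and $T\le W\le T^{\gamma+1}/1000$. There is a sequence of independent random losses on $[-1,1]^\gamma$ whose distribution has $\gamma$ change-points and which has the following properties. Every realization satisfies B1–B2 with $r=0$ and $(G,L,\Lambda)=(3,3/2,1)$, and all its segments are regular with $\mu=1/2$. For every algorithm using at most $W$ evaluations:*

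*(a) $\max_I E|\widehat C(I)-C(I)|\ge c\sqrt T\,(T/W)^{p/\gamma}$.*

*(b) With probability at least $1/2$, $\max_I|\widehat C(I)-C(I)|\ge c\sqrt{T\log(2W/T)}\,(T/W)^{p/\gamma}$.*

*(c) If the algorithm is deterministic, some realization has $\max_I|\widehat C(I)-C(I)|\ge cT(T/W)^{p/\gamma}$.*

*For $p=\gamma=2$, a second sequence of the same kind gives the following.*

*(d) $\max_I|I|\,E\Delta_I(\hat\theta_I)\ge cT/W$. If the algorithm is deterministic, some realization has $\max_I|I|\Delta_I(\hat\theta_I)\ge cT^2/W$.*

**Remark 4.2.** Take $p=2$, and let $W$ lie between a large multiple of $T\log^4T$ and $T^3/1000$. By Theorems 4.2 and 4.4, the best possible cost error has order $T^{3/2}/W$ in expectation and $T^{3/2}\sqrt{\log T}/W$ uniformly. By part (d), the trade-off in Theorem 4.1 is optimal up to the factor $\log^4T$. For every $p$, the count $T^{1+1/p}$ for bounded expected error is optimal. For $p=2$, deterministic methods need order $T^2/\log T$ evaluations even to reach the rate $\log(n)/n$.

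**Remark 4.3.** For $p=2$, part (b) shows that uniform error $O(\log T)$ requires order $T(T/\log T)^{\gamma/4}$ evaluations. Theorem 4.3 attains this for $\gamma=1$; the hard sequence satisfies A1 conditionally on its two unordered collections of losses. Theorem 4.2 with $\delta=\sqrt{\log T}$ attains it for $\gamma=2$. Two change-points are thus as hard as arbitrary data.

The tree also speeds up the recursion (1).

**Corollary 4.5.** *Assume B1, and take $p=2$ and $T^{-2}\le\delta\le1$. For any $\beta$, a partition $\widehat{\mathcal S}$ minimizing $\sum_I\{\widehat C(I)+\beta\}$ can be found in $O(T^{3/2}\delta^{-1}\log T)$ operations. Each operation is an evaluation of some $f_i$ or of $r$, a proximal step, or $O(d)$ arithmetic. On the event (4), every partition $\mathcal S$ into regular segments satisfies*
$$\sum_{I\in\widehat{\mathcal S}}\{C(I)+\beta-\varepsilon\}\le\sum_{I\in\mathcal S}\{C(I)+\beta+\varepsilon\}.$$

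With $\delta=1$ and $\beta$ of order $\log T$, the ratio $\varepsilon/\beta$ tends to zero.

## 5 Concluding Remarks

Sharing gradient information across both endpoints gives better accuracy than the bound stated for SeGD, with fewer evaluations and without a model for the changes. The results have some limits. The algorithms need the constants $G$, $L$ and $\mu$. Their numerical constants are large, and we have not studied their empirical performance. Theorem 4.3 counts evaluations only, not the arithmetic used to choose its anchors.

The lower bounds concern the full table of segments under black-box access. They do not exclude faster methods that exploit a particular formula for the loss or that return only the best partition. The exact power of the logarithm in Theorem 4.1 remains open.

## 6 Appendix

### 6.1 Technical details for the upper bounds

We use the following case of Theorem 3.5 of Pinelis (1994). If a martingale $(M_j)$ in $\mathbb R^d$ starts at zero and its increments have norms bounded by constants $c_j$, then
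$$P\Big(\max_j\|M_j\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_jc_j^2}\Big).\tag{5}$$
For a regular segment, strong convexity and the $2G$-Lipschitz property of $F_I$ give
$$\frac\mu2\|\theta-\theta_I^*\|^2\le\Delta_I(\theta)\le\frac{8G^2}{\mu},\qquad\theta\in\Theta.\tag{6}$$
Two lemmas used below are proved in Section 6.3.

**Proof of Theorem 4.1.** *Work.* A level-$k$ node uses at most $2(K+1)m_k$ gradients, so a root uses at most $2(K+1)(N+1)m4^N$. We have $4^N\le1+4g/\delta$ and $N+1\le c\log T$. Summing over the powers of two $g\le T$ gives
$$c\log^3T\sum_g\frac Tg\Big(1+\frac g\delta\Big)\le cT(1+\delta^{-1})\log^4T.$$

*Gradient error.* Fix $I$ and follow its path from the root. Conditionally on earlier draws, the averages in Steps 1, 2 and 3 have respective means
$$\nabla f_{J_0}(\theta),\qquad\nabla f_{J_k}(\theta)-\nabla f_{J_{k-1}}(\theta),\qquad\nabla f_{J_k}(\theta^+)-\nabla f_{J_k}(\theta).$$
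These telescope. Hence, before each proximal step, $v-\nabla f_{J_k}(\theta)$ is the current value of a single martingale with one increment per draw.

By (2) and the reset rule, the vectors being averaged have norms at most $G$, $4Gh_k$ and $LRh_k=160\kappa Gh_k$, respectively. Level $k$ therefore contributes at most $(K+1)m_k$ increments, each of norm at most $320\kappa Gh_k/m_k$. Since $h_k^2/m_k=h_N^2/m$, the squared bounds sum to at most
$$\frac{(K+1)(N+1)(320\kappa Gh_N)^2}{m}\le\frac{G^2h_N^2}{12\log T}.$$
By (5), the norm of the martingale stays below $Gh_N$ except with probability $2T^{-6}$. With probability at least $1-T^{-3}$, this holds for all segments. We work on that event.

By (2), $\|\nabla f_{J_k}-\nabla f_I\|\le2G|I\setminus J_k|/|I|\le4Gh_k$. Thus, before every proximal step at level $k$,
$$\|v-\nabla f_I(\theta)\|\le5Gh_k.\tag{7}$$

*Descent.* Let $I$ be regular, and put $B=800G^2/\mu$ and $\zeta=1-1/(16\kappa)$. We show by induction that level $k$ starts with $\Delta_I\le4Bh_k^2$ and ends with $\Delta_I\le Bh_k^2$. At level zero, the starting bound follows from (6).

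By Lemma 6.1 and (7), the proposed point satisfies
$$\Delta_I(\operatorname{Prox}(\theta,v))\le\zeta\Delta_I(\theta)+(1-\zeta)Bh_k^2/2.$$
If $\Delta_I(\theta)\le4Bh_k^2$, the proposed point obeys the same bound. By (6), both points are then within $80Gh_k/\mu=Rh_k/2$ of $\theta_I^*$, so no reset occurs. Since $\zeta^K\le e^{-34/16}<1/8$, after $K$ steps
$$\Delta_I\le\tfrac18\cdot4Bh_k^2+\tfrac12Bh_k^2=Bh_k^2=4Bh_{k+1}^2.$$
This completes the induction.

At level $N$ we obtain $\Delta_I(\hat\theta_I)\le B\delta/g\le4B\delta/|I|$. By (6), the exceptional event adds at most $8G^2T^{-3}/\mu\le c\delta/|I|$ to the expectation. ∎

**Proof of Theorem 4.2.** The reset rule ensures, for every segment and every outcome of the draws, that
$$\|\hat\theta_I-\theta_k(I)\|\le\sum_{j>k}KRh_j\le KRh_k.$$
Conditionally on Algorithm 1, Lemma 6.2 therefore applies with $\gamma=2$ and $D=KR$. Algorithm 2 uses at most
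$$c\sum_g\frac Tg\Big(g+g^{1+1/p}\delta^{-2/p}+\frac g\delta\Big)\le c\big\{T^{1+1/p}\delta^{-2/p}+T(1+\delta^{-1})\log T\big\}$$
evaluations.

Let $Z_I=\widehat C(I)-|I|F_I(\hat\theta_I)$. Since $gh_N^p\le gh_N^2\le\delta$, Lemma 6.2 gives $E|Z_I|\le c\delta$. With a union bound, it also gives $\max_I|Z_I|\le c\delta\sqrt{\log T}$ with probability at least $1-T^{-3}$. Finally,
$$\widehat C(I)-C(I)=Z_I+|I|\Delta_I(\hat\theta_I).\tag{8}$$
The last term is always nonnegative, and Theorem 4.1 bounds it for regular $I$. ∎

**Proof of Theorem 4.3.** Run Algorithm 1 with accuracy $1$, which takes at most $cT\log^4T$ evaluations. Run Algorithm 2 with $p=2$ and accuracy $\delta=\sqrt{\log T}$.

*Small scales.* For $g<\sqrt T$, keep the tree and anchors of Algorithm 1. The bias term in Lemma 6.2 is at most $c$. These roots take at most $c(T\log T+T^{5/4}/\delta)$ evaluations in total.

*Large scales.* For a root with $g\ge\sqrt T$, let $N'=\min\{k\ge0:gh_k^2\le\log T\}$. Since $g>\log T$,
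$$\sqrt{\log(T)/g}\le2h_k\qquad\text{for }k\le N'.\tag{9}$$
We first show that, with high probability, the estimates of this root lie in $2^k+1$ balls of radius $c_0h_k$ for each $k\le N'$, where $c_0=192G/\mu$.

For $\pi\in[0,1]$, put $\bar f_\pi=\pi f_{(0,\xi]}+(1-\pi)f_{(\xi,T]}$, and fix a minimizer $\vartheta_\pi$ of $\bar f_\pi+r$. Neither depends on the random orders. Given $I$ and $k$, let $\pi(I)=|I\cap(0,\xi]|/|I|$, and let $\pi$ be a nearest multiple of $h_k$. Then $E\nabla f_I(\vartheta_\pi)=\nabla\bar f_{\pi(I)}(\vartheta_\pi)$, which is within $Gh_k$ of $\nabla\bar f_\pi(\vartheta_\pi)$.

Consider a sum of $a$ draws $X_1,\dots,X_a$ without replacement from $b$ vectors of norm at most $G$. If $a=b$, it is constant. Otherwise its Doob martingale has increments
$$\frac{b-a}{b-j}\{X_j-E(X_j\mid X_1,\dots,X_{j-1})\},$$
each of norm at most $2G$. Concatenate these martingales for the two parts of $I$. By (5), $\nabla f_I(\vartheta_\pi)$ is within $G\sqrt{56\log(T)/|I|}$ of its mean, except with probability $2T^{-7}$. By (9), this distance is at most $15Gh_k$. There are at most $T^3$ pairs $(I,k)$ over all large roots. With probability at least $1-T^{-3}$, all of them satisfy
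$$\|e\|\le16Gh_k,\qquad\text{where }e=\nabla f_I(\vartheta_\pi)-\nabla\bar f_\pi(\vartheta_\pi).$$

Suppose $I$ is regular, and put $u_\lambda=\vartheta_\pi+\lambda(\theta_I^*-\vartheta_\pi)$ for $0<\lambda\le1$. Convexity of $F_I$ and minimality of $\vartheta_\pi$ give
$$-\lambda\Delta_I(\vartheta_\pi)\ge F_I(u_\lambda)-F_I(\vartheta_\pi)\ge(f_I-\bar f_\pi)(u_\lambda)-(f_I-\bar f_\pi)(\vartheta_\pi).$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ yields $\Delta_I(\vartheta_\pi)\le\|e\|\,\|\theta_I^*-\vartheta_\pi\|$. By (6), $\|\theta_I^*-\vartheta_\pi\|\le32Gh_k/\mu$. On the event of Theorem 4.1, (6) and (9) also give
$$\|\hat\theta_I-\theta_I^*\|\le\frac{80G}{\mu\sqrt g}\le\frac{160Gh_k}{\mu}.$$
Hence $\|\hat\theta_I-\vartheta_\pi\|\le c_0h_k$. As $\pi$ takes $2^k+1$ values, the covering property holds for all large roots with probability at least $1-\alpha-2T^{-3}$.

*New anchors.* For each $k\le N'$, choose a maximal subset $\mathcal N_k$ of the root's estimates with pairwise distances greater than $2c_0h_k$. This needs neither evaluations nor knowledge of $\xi$. Under the covering property, $|\mathcal N_k|\le2^k+1$. If this bound fails, return arbitrary costs for the root.

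Otherwise, link each $\hat\theta_I$ to a nearest point of $\mathcal N_{N'}$, and each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$. By maximality, the resulting level-$k$ anchor of $I$ is within $\sum_{j\ge k}2c_0h_j=4c_0h_k$ of $\hat\theta_I$.

Apply Lemma 6.2 to this forest with $\gamma=1$, $D=4c_0$ and depth $N'$. The bias term is at most $c\log T$. Since $2^{N'}\le2\sqrt g$, the large roots take at most
$$c\sum_g\frac Tg\big(g+g^{5/4}\delta^{-1/2}\big)\le c\big\{T\log T+T(T/\log T)^{1/4}\big\}$$
evaluations. The counts for Algorithm 1, the small roots and the large roots are each at most $cT(T/\log T)^{1/4}$. A union bound in Lemma 6.2 gives $\max_I|Z_I|\le c\log T$ outside a further event of probability $T^{-3}$. Identity (8) completes the proof. ∎

**Proof of Corollary 4.5.** The last-level nodes partition the pairs $(s,t)$ into rectangles $A\times A'$. Their cores are nonempty, so $\max A<\min A'$. On one rectangle, $\hat\theta_I$ and the path are fixed. Thus (3) has the form $\widehat C((s,t])=\Gamma(t)-\Gamma(s)$, where each value of $\Gamma$ takes $O(\log T)$ operations.

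Run (1) with $\widehat C$ in place of $C$. On reaching time $\min A'$, compute $\min_{s\in A}\{V(s)-\Gamma(s)\}$ once. Adding $\Gamma(t)+\beta$ gives the best candidate from this rectangle for each $t\in A'$. Since $4^N\le4g/\delta$, the sum of $|A|+|A'|$ over all rectangles is at most
$$c\sum_g\frac Tg\,4^N\max(1,gh_N)\le cT^{3/2}/\delta.$$
Together with Theorem 4.2, this gives the operation count. The inequality follows by applying the first bound in (4) to $\widehat{\mathcal S}$ and the second to $\mathcal S$. ∎

### 6.2 Technical details for the lower bounds

**Proof of Theorem 4.4.** *Test segments.* Let $M=\lfloor T/3\rfloor\ge T/5$ and $q=\lceil(8W/M)^{1/\gamma}\rceil$. The range of $W$ gives $q\le M$ and $q^\gamma\ge24W/T\ge24$. Put $w=\lfloor M/q\rfloor\ge M/(2q)$ and
$$\rho=\frac1{40q}\ge c\,(T/W)^{1/\gamma}.$$
The $q^\gamma$ *test segments* are $I=(M-a,2M+b]$ with $a\in\{w,2w,\dots,qw\}$. If $\gamma=2$, then $b$ ranges over the same set and we put $u_I=(a,b)/|I|$. If $\gamma=1$, then $b=0$ and we put $u_I=a/|I|$. In both cases $u_I\in[0,1/2]^\gamma$.

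Let $\omega=M/|I|=1-\sum_j(u_I)_j\ge1/3$. Using primes for a second test segment, we have
$$\frac{a-a'}M=\frac{(u_I)_1-(u_{I'})_1+(a'/M)(\omega'-\omega)}{\omega}.$$
Thus $|a-a'|/M\le9\|u_I-u_{I'}\|$, and the same holds for $b$. Distinct centres are therefore at least $1/(18q)$ apart. The closed balls of radius $\rho$ around them are disjoint and lie in $[-1,1]^\gamma$.

*Losses.* Let $\psi$ be a smooth function with compact support in the open unit ball. On $\|x\|\le1/2$, we require $\psi(x)=1$ for parts (a)–(c), and $\psi(x)=x_1$ for part (d). Choose $\lambda\in(0,1/2]$, depending only on $p$, so that the derivatives of $\lambda\psi$ up to order $p$ have operator norm at most $1/2$.

With $e_j$ the unit vectors, set $f_i(\theta)=\|\theta-e_1\|^2/2$ for $i\le M$. If $\gamma=2$, set $f_i(\theta)=\|\theta-e_2\|^2/2$ for $i>2M$. For all remaining $i$, set
$$f_i(\theta)=\frac{\|\theta\|^2}2+\lambda\rho^p\sum_{I\text{ test}}\sigma_{i,I}\,\psi\Big(\frac{\theta-u_I}\rho\Big),$$
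where the $\sigma_{i,I}$ are independent uniform signs. The supports are disjoint and $\rho\le1$, so the derivatives of the second term up to order $p$ have norm at most $1/2$. This gives the stated constants and the regularity of all segments.

For a test segment, let $S_I=\sum_{i=M+1}^{2M}\sigma_{i,I}$. On the ball around $u_I$,
$$\sum_{i\in I}f_i(\theta)=c_I+\frac{|I|}2\|\theta-u_I\|^2+\lambda\rho^pS_I\,\psi\Big(\frac{\theta-u_I}\rho\Big),$$
where $c_I$ does not depend on the signs. In parts (a)–(c), $u_I$ is stationary and hence, by convexity, is the minimizer. So $C(I)=c_I+\lambda\rho^pS_I$. The output then defines an estimate $\hat S_I$ with
$$|\widehat C(I)-C(I)|=\lambda\rho^p|\hat S_I-S_I|.\tag{10}$$
In part (d), the point $u_I-\lambda\rho S_Ie_1/|I|$ is within $\rho/2$ of $u_I$ and is stationary, so it equals $\theta_I^*$. By (6), the first coordinate of $\hat\theta_I$ defines an estimate $\hat S_I$ with
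$$|I|\Delta_I(\hat\theta_I)\ge\frac{\lambda^2\rho^2}{4T}(\hat S_I-S_I)^2.\tag{11}$$

*Unread signs.* An evaluation depends on at most one sign, which we reveal to the algorithm. Condition on the algorithm's random seed and on all revealed signs. The outputs are then fixed, and the unread signs remain independent and uniform. Call a test segment *open* if at least $M/2$ of the signs in $S_I$ are unread. At most $2W/M\le q^\gamma/4$ test segments fail to be open, so at least half are open.

Let $Y$ be a sum of $n$ independent uniform signs. Since $EY^4\le3n^2$, the Paley–Zygmund inequality and symmetry give $P(Y\ge\sqrt n/2)\ge3/32>1/11$. For an integer $1\le k\le n$, split the signs into $k$ groups of size at least $n/(2k)$. Applying the last bound to each group gives $P(Y\ge\sqrt{nk/8})\ge11^{-k}$. By symmetry, the same lower bound holds for $P(|Y-y|\ge\sqrt{nk/8})$ for every real $y$. Hence, conditionally, each open segment satisfies
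$$P\big(|\hat S_I-S_I|\ge\sqrt{Mk}/4\big)\ge11^{-k},\qquad1\le k\le M/2,\tag{12}$$
and these events are independent across open segments.

*Conclusion.* Take $k=1$ in (12), average over the test segments, and remove the conditioning. Then (10) gives (a), and (11) gives the first claim of (d).

For (b), take $k=\lfloor\log_{11}(q^\gamma/2)\rfloor$. We have $1\le k\le2\log_{11}M\le M/2$ and $k\ge c\log(2W/T)$. At least one event in (12) occurs with probability at least
$$1-(1-11^{-k})^{q^\gamma/2}\ge1-e^{-1}>1/2.$$
Together with (10), this proves (b).

For a deterministic algorithm, fix any run and any open segment. Setting its unread signs all to $+1$, or all to $-1$, leaves the run unchanged. The two values of $S_I$ differ by at least $M$, so one of them has $|\hat S_I-S_I|\ge M/2$. Now (10) gives (c), and (11) gives the second claim of (d). ∎

### 6.3 Two lemmas

The first lemma is a standard type of estimate for an inexact proximal step. We prove it because neither $f_I$ nor $r$ is assumed convex.

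**Lemma 6.1.** *Under B1, if $I$ is regular, $\theta\in\Theta$ and $e=v-\nabla f_I(\theta)$, then*
$$\Delta_I(\operatorname{Prox}(\theta,v))\le\Big(1-\frac1{16\kappa}\Big)\Delta_I(\theta)+\frac{\|e\|^2}L.$$

*Proof.* Write $\theta^+=\operatorname{Prox}(\theta,v)$. We use smoothness, the inequality $|e^\top x|\le\|e\|^2/(2L)+L\|x\|^2/2$, and the minimality of $\theta^+$. For every $u\in\Theta$,
$$\begin{aligned}
F_I(\theta^+)&\le f_I(\theta)+v^\top(\theta^+-\theta)+L\|\theta^+-\theta\|^2+r(\theta^+)+\frac{\|e\|^2}{2L}\\
&\le f_I(\theta)+v^\top(u-\theta)+L\|u-\theta\|^2+r(u)+\frac{\|e\|^2}{2L}\\
&\le F_I(u)+2L\|u-\theta\|^2+\frac{\|e\|^2}L.
\end{aligned}$$
Take $u=\theta+\lambda(\theta_I^*-\theta)$. Convexity of $F_I$ and (6) give
$$\Delta_I(\theta^+)\le(1-\lambda+4\kappa\lambda^2)\Delta_I(\theta)+\|e\|^2/L.$$
The choice $\lambda=1/(8\kappa)$ proves the claim. ∎

**Lemma 6.2.** *Assume B2, and fix the losses, a root of scale $g$ and its estimates $\hat\theta_I$. Run Algorithm 2 on any fixed forest of anchors in $\Theta$ with levels $0,\dots,N$, in which each segment $I$ is assigned a path $\theta_0(I),\dots,\theta_N(I)$. Suppose that level $k$ has at most $2\cdot2^{\gamma k}$ nodes, where $\gamma\in\{1,2\}$, and that $\|\hat\theta_I-\theta_k(I)\|\le Dh_k$. Then the number of evaluations is at most*
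$$c\big\{g+g(\sqrt g/\delta)^{\gamma/p}+2^{\gamma N}\big\}.$$
*For every segment $I$ of the root and every $u>0$,*
$$P\big(|\widehat C(I)-|I|F_I(\hat\theta_I)|\ge cgh_N^p+u\big)\le2\exp\{-u^2/(c\delta^2)\}.$$
*Here $c$ may also depend on $D$.*

*Proof.* Level $k_0$ takes at most $8g2^{\gamma k_0}$ evaluations. Level $k>k_0$ takes at most
$$16\cdot2^{\gamma k}g/b_k\le16\cdot2^{\gamma k}(g8^{k_0-k}+1).$$
Since $2^\gamma\le4$, the total is at most $c(g2^{\gamma k_0}+2^{\gamma N})$. The count follows from $2^{k_0}\le\max\{1,2(\sqrt g/\delta)^{1/p}\}$.

Fix $I$ and put $P_{ik}=P_i(\hat\theta_I;\theta_k(I))$. By B2,
$$|P_{ik}-f_i(\hat\theta_I)|\le\Lambda D^ph_k^p.\tag{13}$$
At level $k>k_0$, each index is drawn with probability $1/b_k$. The expectations in (3) therefore telescope to
$$E\widehat C(I)=|I|\,r(\hat\theta_I)+\sum_{i\in I}P_{iN}.$$
By (2) and (13), this is within $cgh_N^p$ of $|I|F_I(\hat\theta_I)$.

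If $k_0=N$, there is no sampling error. Otherwise $\sqrt g\,h_{k_0}^p\le\delta$, and $\widehat C(I)-E\widehat C(I)$ is a sum of independent centred terms, one for each block at each level above $k_0$. Level $k$ has at most $4g/b_k$ terms. By (13), each has absolute value at most $cb_kh_k^p$. Since $p\ge2$, the squared bounds sum to at most
$$cg\sum_{k>k_0}b_kh_k^{2p}\le cgh_{k_0}^{2p}\sum_{j\ge1}(8/4^p)^j\le c\delta^2.$$
Inequality (5) completes the proof. ∎
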